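# A Short Proof of Local 2-Step Superlinear Convergence for Secant Methods in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fontecilla introduced six algorithms for equality constrained minimization that apply the DFP or BFGS update along a tangential step. We give a short proof of their local 2-step q-superlinear convergence under his assumptions: Hölder continuous second derivatives, independent constraint gradients, and a Lagrangian Hessian that is positive definite on the tangent space. The proof is a single induction, covers both updates, and needs no preliminary theorem on linear convergence. The initial matrix may be any symmetric positive definite matrix, provided the initial point is close enough to the solution for that matrix. Under the same conditions, the intermediate iterates of his improved method converge 1-step q-superlinearly.

**Key words:** Equality Constraints, Secant Updates, Local Convergence, Superlinear Convergence.

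## 1. INTRODUCTION

The problem studied here is

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1.1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. Let $l(x,\lambda)=f(x)+g(x)^t\lambda$ and $N(x)=\{w:\nabla g(x)^tw=0\}$. When no argument is shown, $g$, $\nabla g$ and $\nabla f$ are evaluated at $x$. Two assumptions are in force throughout.

**A1.** Near $x_*$, the second derivatives of $f$ and $g$ exist and are Hölder continuous with exponent $p\in(0,1]$.

**A2.** We have $g(x_*)=0$ and $\nabla_xl(x_*,\lambda_*)=0$. The matrix $\nabla g_*=\nabla g(x_*)$ has rank $m$, and $A_*=\nabla_x^2l(x_*,\lambda_*)$ is positive definite on $N(x_*)$.

By Finsler's lemma, A2 implies that $A=A_*+c\nabla g_*\nabla g_*^t$ is positive definite for some $c\ge0$. Fix any such $c$.

Fontecilla [6, Theorems 4.1, 4.2 and 4.4] proved that his algorithms ALG1–ALG6, started near $(x_*,A)$, converge 2-step q-superlinearly with bounded matrices and inverses. This is the result we reprove, and we do so without requiring $B_0$ to be near $A$. His Theorem 4.4 does not repeat the starting conditions, although its proof relies on them. Section 6 shows that the theorem is false without some condition on the matrices.

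The established argument has three stages. Bounded deterioration, in the manner of Broyden, Dennis and Moré [1], gives linear convergence. Linear convergence gives a Dennis–Moré limit. A criterion like Powell's [11] then turns that limit into the 2-step rate. This is the plan of [6], and of Coleman and Conn [5] and Nocedal and Overton [9] for related methods.

Byrd and Nocedal [3, 4] simplified the matrix analysis for BFGS with a trace and log-determinant function, allowing any positive definite initial matrix in line search methods. For unconstrained problems, Rodomanov and Nesterov [13] and Jin and Mokhtari [8] obtained explicit rates of the form $(C/k)^{k/2}$. These analyses also begin with linear convergence.

Two devices remove the stages.

- We measure the error by $|x-x_*|+|g(x)|^{2/3}$. This quantity converges superlinearly in *one* step, so no induction over pairs of steps is needed.
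- We take the superlinear bound itself as the induction hypothesis. It is summable, so it controls the deterioration of the matrices directly.

The other ingredients are known, and we prove them where they are used. That tangential secant pairs approximate $A$ is the central observation of [6]. Estimate (4.3) is of the kind used in [11]. Our use of the arithmetic–geometric mean inequality follows [13]. We monitor the matrices by the sum of the traces of $B$ and $B^{-1}$, an idea we recall from Ritter's work [12].

Section 2 treats the updates, Section 3 describes the algorithms, and Section 4 completes the proof. The later sections are not needed for it. Section 5 recovers further results of [6], and Section 6 gives counterexamples to broader statements.

**Definitions and General Results.**

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. SPD means symmetric positive definite. The updates are

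$$\mathrm{DFP}(B;w,y)=\Big(I-\frac{yw^t}{y^tw}\Big)B\Big(I-\frac{wy^t}{y^tw}\Big)+\frac{yy^t}{y^tw},$$

$$\mathrm{BFGS}(B;w,y)=B-\frac{Bww^tB}{w^tBw}+\frac{yy^t}{y^tw}.$$

We denote either one by $B_+$, and put $B_+=B$ if $w=0$. We use the following textbook facts [10, Chapter 6]. If $B$ is SPD and $y^tw>0$, then $B_+$ is SPD and

$$\mathrm{DFP}(B;w,y)^{-1}=\mathrm{BFGS}(B^{-1};y,w). \tag{1.2}$$

In every $O(\cdot)$ estimate, $B$ ranges over a compact set of SPD matrices and $x$ is sufficiently near $x_*$. The constant and the neighborhood depend only on that set, the problem and the algorithm.

The substitution $x\mapsto A^{1/2}(x-x_*)$ multiplies steps by $A^{1/2}$ and gradients by $A^{-1/2}$, and sends $B$ to $A^{-1/2}BA^{-1/2}$. It commutes with both updates. In these *normalized coordinates*, $x_*=0$ and $A=I$.

## 2. PROPERTIES OF THE UPDATES

This section uses normalized coordinates. Let $P$ be the orthogonal projector onto $N(x)$.

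**Lemma 2.1:** We have

$$P\nabla f=Px+O(|x|^{1+p}). \tag{2.1}$$

If $w\in N(x)$, $\lambda_+-\lambda_*=O(|x|)$, and $\sigma=\max\{|x|,|x+w|\}$ is small, then

$$y:=\nabla_xl(x+w,\lambda_+)-\nabla_xl(x,\lambda_+)=w+O(\sigma^p|w|). \tag{2.2}$$

**Proof:** Since $P\nabla g=0$, we have $P\nabla g_*=O(|x|)$. As $A_*=I-c\nabla g_*\nabla g_*^t$, both $PA_*$ and its transpose $A_*P$ equal $P+O(|x|)$. Applying $P$ to $\nabla_xl(x,\lambda_*)=A_*x+O(|x|^{1+p})$ gives (2.1).

Between $x$ and $x+w$, the Hessian of $l(\cdot,\lambda_+)$ is $A_*+O(\sigma^p)$. Together with $A_*w=A_*Pw=w+O(|x||w|)$, this gives (2.2). Q.E.D.

For SPD $B$ define

$$T(B)=\operatorname{tr}(B+B^{-1}-2I),\qquad \theta=\frac{|(B-I)w|}{|w|},$$

with $\theta=0$ if $w=0$. Each eigenvalue $b$ of $B$ contributes $(b-1)^2/b$ to $T(B)$. Thus $T\ge0$, with equality only at $I$, and each set $\{T\le M\}$ is a compact set of SPD matrices.

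**Lemma 2.2:** If $|y-w|\le\eta|w|$ with $0\le\eta\le1/2$, then $B_+$ is SPD and

$$T(B_+)\le T(B)-\theta^2/|B|+O(\eta).$$

**Proof:** The case $w=0$ is trivial. Scaling $w$ and $y$ together does not change the update, so let $|w|=1$. On the ball $|y-w|\le1/2$ we have $y^tw\ge1/2$. There $B_+$ is SPD and smooth in $(B,w,y)$. By compactness, replacing $y$ by $w$ changes $B_+$ and $T(B_+)$ by $O(\eta)$.

We may therefore take $y=w$. Put $H=B^{-1}$. For DFP, (1.2) and the Cauchy–Schwarz inequality give

$$\operatorname{tr}B_+=\operatorname{tr}B-w^tBw+1,\qquad
\operatorname{tr}B_+^{-1}=\operatorname{tr}H-\frac{|Hw|^2}{w^tHw}+1\le\operatorname{tr}H-w^tHw+1.$$

For BFGS the matrices and their inverses exchange roles. In both cases

$$T(B)-T(B_+)\ge w^t(B+H-2I)w=w^t(B-I)H(B-I)w\ge\theta^2/|B|.$$

Q.E.D.

## 3. THE ALGORITHMS

**Definition 3.1:** An algorithm is *admissible* if from $(x,B)$ it computes $w$, $\lambda_+$ and an $n\times m$ matrix $R$ with

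$$w\in N(x),\qquad |w|+|\lambda_+-\lambda_*|=O(|x-x_*|), \tag{3.1.a}$$

$$Bw+\nabla_xl(x,\mu)=O(|g|)\quad\text{for some }\mu\in R^m, \tag{3.1.b}$$

$$\nabla g^tR=I,\qquad R=O(1), \tag{3.1.c}$$

and then sets

$$v=-Rg(x)\ \text{ or }\ v=-Rg(x+w),\qquad x_+=x+w+v.$$

It updates $B$ by DFP or BFGS with $w$ and $y=\nabla_xl(x+w,\lambda_+)-\nabla_xl(x,\lambda_+)$.

These conditions are preserved on passing to normalized coordinates. The algorithms of [6] are defined in the original coordinates. Let

$$R_B=B^{-1}\nabla g(\nabla g^tB^{-1}\nabla g)^{-1},\qquad P_B=I-R_B\nabla g^t,\qquad \lambda_B=-R_B^t\nabla f,$$

and let $R_I,P_I,\lambda_I$ be the same expressions with $I$ in place of $B$. With $h=-B^{-1}\nabla_xl(x,\lambda_+)$, the choices are:

| Algorithms | $\lambda_+$ | $w$ |
|---|---|---|
| ALG1, ALG2 | $\lambda_B$ | $h$ |
| ALG3, ALG4 | $\lambda_I$ | $P_Bh$ |
| ALG5, ALG6 | $\lambda_B+(\nabla g^tB^{-1}\nabla g)^{-1}g$ | $P_Ih$ |

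All six take $v=-Rg(x)$, with $R=R_I$ for the odd-numbered algorithms and $R=R_B$ for the even-numbered ones. The improved method IDQN is ALG1 or ALG2 with $v=-Rg(x+w)$.

**Lemma 3.2:** ALG1–ALG6 and IDQN are admissible.

**Proof:** Condition (3.1.c) is clear. Since $\lambda_B-\lambda_*=-R_B^t\nabla_xl(x,\lambda_*)$, and likewise for $\lambda_I$, all three multipliers are $\lambda_*+O(|x-x_*|)$. Hence $h$ and $w$ are $O(|x-x_*|)$.

The vector $h_B=-B^{-1}\nabla_xl(x,\lambda_B)$ satisfies $\nabla g^th_B=0$. The first two rows of the table give $w=h_B$, because $P_BB^{-1}\nabla g=0$. The third gives $w=h_B-P_IR_Bg$. In each case $w\in N(x)$, and (3.1.b) holds with $\mu=\lambda_B$. Q.E.D.

## 4. CONVERGENCE PROPERTIES

**Theorem 4.1:** Assume A1 and A2. For each admissible algorithm and each compact set $\mathcal K$ of SPD matrices, there is $\epsilon>0$ with the following property. If $B_0\in\mathcal K$ and $|x_0-x_*|\le\epsilon$, then the iteration is well defined, $B_k$ and $B_k^{-1}$ are SPD and bounded, $x_k\to x_*$, and

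$$|x_{k+2}-x_*|\le r_k|x_k-x_*|\quad\text{with}\quad\sum_k r_k^2<\infty.$$

In particular, the convergence is 2-step q-superlinear. Given $r\in(0,1)$, we can take $r_k\le r$ for all $k$ if $(x_0,B_0)$ is close enough to $(x_*,A)$.

The conclusions do not depend on the norm, so we use normalized coordinates. Put

$$q=\min\{p,1/3\},\qquad \rho=|x|+|g(x)|^{2/3},\qquad \tau=\theta+\rho^q.$$

**Lemma 4.2:** For each $M>0$ there are $C,\delta>0$ such that, if $T(B)\le M$ and $\rho\le\delta$, then the step is well defined, $B_+$ is SPD, and

$$\rho_+\le C\tau\rho,\qquad \rho_+\le C|x|,\qquad T(B_+)+\tau^2/C\le T(B)+C\rho^q. \tag{4.1}$$

**Proof:** Take $\delta\le1$. For any vector $d$ we have $(I-P)(x+d)=O(|\nabla g^t(x+d)|)$, and $\nabla g^tx=g+O(|x|^2)$. With (2.1), this gives

$$x+d=P(d+\nabla f)+O\big(|g+\nabla g^td|+|x|^{1+p}\big). \tag{4.2}$$

By (3.1.b), $P(w+\nabla f)=P(I-B)w+O(|g|)$. Taking $d=w$ and using (3.1.a), we get

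$$x+w=O(\tau|x|+|g|). \tag{4.3}$$

Since $w\in N(x)$, we have $g(x+w)=g+O(|x|^2)$. So either choice of $v$ equals $-Rg+O(|x|^2)$, and Taylor's theorem gives

$$g(x_+)=g+\nabla g^t(w+v)+O(|x|^2)=O(|x|^2).$$

As $|x|^{4/3}\le\tau|x|$, it follows that $\rho_+=O(\tau|x|+|g|)$.

The first inequality of (4.1) now follows from $|g|\le\rho^{3/2}\le\tau\rho$. The second follows from $g=O(|x|)$ and $\tau=O(1)$. For the third, (2.2) lets us apply Lemma 2.2 with $\eta=O(\rho^q)$, and $\tau^2\le2\theta^2+2\rho^q$. Q.E.D.

**Proof of Theorem 4.1:** Let $M=1+\max_{\mathcal K}T$, and take $C,\delta$ from Lemma 4.2. Set

$$a_0=1,\qquad a_k=(C^3M/k)^{k/2},\qquad S=\sum_{k\ge0}a_k^q<\infty.$$

Choose $\epsilon$ so small that $S\rho_0^q\le\min\{\delta^q,1/C\}$. We claim that, for all $k$,

$$T(B_k)+\frac1C\sum_{j<k}\tau_j^2\le T(B_0)+CS\rho_0^q\le M,\qquad \rho_k\le a_k\rho_0. \tag{4.4}$$

This holds for $k=0$. Suppose it holds at every index $j<k$. Then $T(B_j)\le M$ and $\rho_j^q\le S\rho_0^q\le\delta^q$, so Lemma 4.2 applies at these indices. Summing its third inequality gives the first part of (4.4). In particular $\sum_{j<k}\tau_j^2\le CM$, and the arithmetic–geometric mean inequality gives

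$$\rho_k\le\rho_0\prod_{j<k}C\tau_j\le\rho_0\Big(\frac{C^2}{k}\sum_{j<k}\tau_j^2\Big)^{k/2}\le a_k\rho_0.$$

This proves the claim.

By (4.4), the matrices and their inverses are bounded, $x_k\to0$, and $\sum\tau_k^2<\infty$. By (4.1),

$$|x_{k+2}|\le\rho_{k+2}\le C\tau_{k+1}\rho_{k+1}\le C^2\tau_{k+1}|x_k|.$$

For the last assertion, fix a compact neighborhood $\mathcal K$ of $I$. Then (4.4) shows that $\sum\tau_k^2\to0$ as $(x_0,B_0)\to(0,I)$. Q.E.D.

**Corollary 4.3:** Suppose a run of an admissible algorithm, from any starting point, has $x_k\to x_*$. Suppose also that, along some subsequence, $B_k$ and $B_k^{-1}$ are SPD and bounded. Then the convergence is 2-step q-superlinear.

**Proof:** Apply Theorem 4.1 from a sufficiently late index of the subsequence. Q.E.D.

## 5. MODIFIED ALGORITHMS AND FURTHER RESULTS

The estimates in this section are in normalized coordinates. We begin with the result on IDQN [6, Theorem 5.2]. Byrd [2] proved a result of this kind for the Coleman–Conn method.

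**Theorem 5.1:** In the setting of Theorem 4.1 or Corollary 4.3, suppose that $v=-Rg(x+w)$ at every step. Then $\tilde x_{k+1}=x_k+w_k$ converges to $x_*$ q-superlinearly.

**Proof:** We have $v_{k-1}=O(|g(\tilde x_k)|)=O(|\tilde x_k|)$, so $x_k=\tilde x_k+v_{k-1}=O(|\tilde x_k|)$. Also $g(\tilde x_k)+\nabla g(x_{k-1})^tv_{k-1}=0$, and the segment from $\tilde x_k$ to $x_k$ lies within $O(|x_{k-1}|)$ of $x_{k-1}$. Hence $g(x_k)=O(|x_{k-1}||\tilde x_k|)$. By (4.3),

$$\tilde x_{k+1}=O\big((\tau_k+|x_{k-1}|)\,|\tilde x_k|\big),$$

and $\tau_k+|x_{k-1}|\to0$. Q.E.D.

The modified method MDQN takes the step $s=w+v$ of ALG2 and forms $y$ along $s$, using the multiplier of ALG5. It updates with $(s,y)$ if $y^ts>0$, and as in ALG2 otherwise. (Formula (5.1.h) of [6] prints $w_k$ in place of $s_k$. We follow the accompanying text.)

**Theorem 5.2:**

(a) For ALG2, ALG4 and ALG5, and any $r\in(0,1)$, we have $|x_{k+1}-x_*|\le r|x_k-x_*|$ for all $k$ if $(x_0,B_0)$ is close enough to $(x_*,A)$.

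(b) If $A_*$ is positive definite, MDQN converges q-superlinearly under starting conditions of the form given in Theorem 4.1.

**Proof:** All these methods take the step $s=h_B-R_Bg$. For ALG5 this follows from $(I-P_I)R_B=R_I$. Thus $g+\nabla g^ts=0$, and $Bs+\nabla f$ lies in the range of $\nabla g$. Both facts persist in normalized coordinates, where (4.2) gives

$$|x_+|\le|(B-I)s|+O(|x|^{1+p}),\qquad s=O(|x|). \tag{5.1}$$

By (4.4), $\sup_k|B_k-I|$ and $\sup_k|x_k|$ tend to zero as $(x_0,B_0)\to(0,I)$. This proves (a).

For (b), normalize with $c=0$, so that $A_*=I$. Then (2.2) holds for $s$ without any tangency condition, and $y^ts>0$ unless $s=0$. By (5.1) and Lemma 2.2, the inequalities (4.1) hold with $\rho=|x|$ and with $\theta$ measured along $s$. The induction (4.4) uses nothing else. It gives $|x_{k+1}|\le C\tau_k|x_k|$ with $\tau_k\to0$. Q.E.D.

Our proof does not use the bounded deterioration inequality [6, Theorem 2.2], but that inequality also follows quickly.

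**Theorem 5.3:** Under the hypotheses of (2.2), if $B$ is symmetric and $\|B-I\|_F\le1/4$, then

$$\|B_+-I\|_F\le\big(\|B-I\|_F^2-\theta^2\big)^{1/2}+O(\sigma^p).$$

**Proof:** As in Lemma 2.2, it suffices to treat $y=w$ with $|w|=1$. In an orthonormal basis beginning with $w$, write

$$B-I=\begin{pmatrix}a&b^t\\ b&F\end{pmatrix},\qquad\text{so that}\qquad \|B-I\|_F^2-\theta^2=\|F\|_F^2+|b|^2.$$

Then $B_+-I$ is $\operatorname{diag}(0,F)$ for DFP and $\operatorname{diag}(0,F-bb^t/(1+a))$ for BFGS. Since $|a|,|b|,\|F\|_F\le1/4$, its squared Frobenius norm is at most $\|F\|_F^2+(\tfrac23+\tfrac19)|b|^2$. Q.E.D.

In [6] the error term is printed with $\sigma$ in place of $\sigma^p$. For $p<1$ the exponent is necessary, as one sees from $f=\xi^2/2+|\xi|^{2+p}$, $g=\zeta$, at $(\xi,\zeta)=0$ with $B=I$.

## 6. LIMITS OF THE STATEMENTS

Three broader readings of the statements in [6] are false. Each example satisfies A1 and A2 with $x_*=0$ and $\lambda_*=0$.

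**Example 6.1: Convergence of the iterates alone does not give the rate.** Let $f=\xi^2/2$ and $g=\zeta-\xi^2/2$. By the intermediate value theorem, some $\gamma\in(0,1/2)$ satisfies $(1-2\gamma)(1-\gamma)(1+\gamma)^2=2\gamma^3$. Put $b=(1+\gamma)/(\gamma-\gamma^2)$. Then ALG2 with BFGS has the run

$$x_k=\Big(\gamma^k,\ (\gamma-\tfrac12)\gamma^{2k-2}\Big),\qquad
B_k=\begin{pmatrix}b-1/\gamma&-b\gamma^{1-k}\\-b\gamma^{1-k}&b\gamma^{2-2k}\end{pmatrix}.$$

Indeed, at $k=0$ we find

$$\lambda_+=1+1/\gamma,\quad w=(1,1)/\gamma,\quad y=(-\gamma^{-2},0),\quad w+v=\big(\gamma-1,\ \gamma/(1+\gamma)\big),$$

which produce $(x_1,B_1)$. For $D=\operatorname{diag}(\gamma,\gamma^2)$ we have $f(Dx)=\gamma^2f(x)$ and $g(Dx)=\gamma^2g(x)$. So the iteration commutes with $(x,B)\mapsto(Dx,\gamma^2D^{-1}BD^{-1})$, and the remaining steps follow.

The convergence is only linear. The matrices here are indefinite. We do not settle the case of a convergent run whose SPD matrices eventually leave every compact set, and the proof in [6] does not cover it either.

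**Example 6.2: The multiplier and the projector cannot be paired arbitrarily.** The general template [6, (3.7)] allows $\lambda_+=\lambda_I$ with $w=P_Ih$, a pairing that none of ALG1–ALG6 uses. Take $f=\xi^2+\xi\zeta+\zeta^2$, $g=\zeta$ and $B_0=A=A_*$. At $x=(\xi,0)$ we get $w=(-4\xi/3,0)$, $v=0$ and $y=Aw$. Thus $B_k=A$ and $x_{k+1}=-x_k/3$ for all $k$.

**Example 6.3: MDQN need not converge locally when $A_*$ is indefinite.** This concerns the second assertion of [6, Theorem 5.1], with MDQN as described in Section 5. Take BFGS with

$$f=\tfrac12(\xi_1^2+\xi_2^2-\xi_3^2),\qquad g=(\xi_2+\xi_2^2,\ \xi_3),\qquad B_0=A=\operatorname{diag}(1,3,1).$$

Start at $x_0=(a,b,e)$ with small positive entries. Then $s_0=(-a,-\beta,-e)$ and $y_0=(-a,-\gamma,e)$, and the next step is

$$s_1=\beta'\big((B_1)_{12}/(B_1)_{11},\,-1,\,0\big).$$

Here $\beta,\gamma,\beta'$ are positive, are $O(b)$, and depend only on $b$.

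Let $e^2$ increase to $a^2+\beta\gamma$, so that $y_0^ts_0$ decreases to zero. The term $y_0y_0^t/y_0^ts_0$ then dominates $B_1$, and the first entry of $s_1$ tends to $\beta'\gamma/a$. Since $a$ can be arbitrarily small, $x_2$ can be arbitrarily far from $x_*$ while $x_0$ is arbitrarily close. If $g$ is altered to be constant outside a fixed ball, the iteration breaks down there.

## 7. CONCLUSIONS

Under A1 and A2, the local convergence theory of ALG1–ALG6 and IDQN reduces to the one-step inequalities (4.1) and the induction (4.4). Convergence, boundedness of the matrices and the 2-step superlinear rate are obtained together, for DFP and BFGS alike. Closeness of $B_0$ to $A$ is used only to obtain a prescribed contraction factor from the first iteration on. For the asymptotic rate, it is enough that $B_0$ be SPD and that $x_0$ be correspondingly close to $x_*$.
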